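# ON REACHING THE KALMAN FILTER IN CONTEXT: OPTIMAL DEEP ATTENTION CONVERGES AT THE PRECONDITIONED CONJUGATE GRADIENT RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how closely $L$ linear attention layers can approach the Kalman Filter when predicting an unknown, partially observed linear dynamical system in context. We identify the optimal predictor at every depth, for general priors on stable systems and with window and context lengths unrestricted. For two broad classes of priors, we prove that its gap to the Kalman Filter is
$$\Big(\frac{\sqrt{\kappa_\star}-1}{\sqrt{\kappa_\star}+1}\Big)^{3^L(1+o(1))}.$$
This is the classical rate of $(3^L-1)/2$ steps of the Preconditioned Conjugate Gradient method. Here $\kappa_\star$ is the condition number left by the best preconditioner that knows the eigenvalues of the hidden dynamics, although the network is never given them. When the eigenvalues determine the law of the output, $\lceil\log_3(2d+1)\rceil$ layers close the gap for $d$ hidden states, and this number cannot be lowered.

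## 1 INTRODUCTION

This paper concerns the best in-context predictions that deep attention can make on time series with a hidden state. The data come from a linear dynamical system (LDS)
$$\begin{cases}x_{t+1}=Ax_t+w_t,\\ y_t=c^\top x_t+v_t,\end{cases}\tag{1}$$
with $x_t\in\mathbb R^d$ and independent white noises $w_t\sim\mathcal N(0,\Sigma_w)$ and $v_t\sim\mathcal N(0,\sigma_v^2)$. Each sequence is produced by a new random system, and the network must predict $y_T$ from $y_1,\dots,y_{T-1}$. The benchmark is the Kalman Filter (KF), which knows the system. Trained transformers come close to it (Du et al., 2023).

Vladarean, Zhang & Sra (2026) analyze this problem for one linear attention layer whose tokens are autoregressive windows of size $s$. For $s=1$, they prove that the optimum is a gradient step. For $s\ge2$, they derive a checkerboard pattern that their trained weights follow, and observe that the resulting predictor resembles the Preconditioned Conjugate Gradient method (PCG). They leave open the optima for larger windows, suggest the stationary regime as the place to start, and raise the relation between multi-layer models and Krylov methods.

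We show that the PCG analogy becomes an exact law for deep models in the stationary regime. The analogy needs one correction: the relevant preconditioner is not a matrix stored in the weights. It may depend on the unknown eigenvalues of $A$, at no cost in the rate. Our contributions are as follows.

**C1.** Theorem 4.1 identifies the optimal depth-$L$ predictor. It is the projection of the KF onto the filters whose coefficients have degree at most $(3^L-1)/2$ in the autocovariances. For centrally symmetric priors, checkerboard weights approach this optimum at every depth.

**C2.** Lemma 4.1 describes these filters for systems with real modes. Depth bounds their degree in the modal gains, while the window supplies arbitrary functions of the corresponding eigenvalues.

**C3.** Theorem 4.2, our main result, gives the exact rate at which the optimum approaches the KF. Its lower bound holds for any window, context length, width, mask and number of heads.

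**C4.** Theorem 4.3 treats $\kappa_\star=1$, where a finite depth closes the gap. In the stationary version of the first experimental setting of Vladarean et al., the threshold is exactly three layers.

## 2 RELATED LITERATURE

We group the closest results by their data model.

**ICL for linear regression with i.i.d. data.** For in-context learning (ICL) of Gaussian regression, one preconditioned gradient step is optimal for one layer (Ahn et al., 2023; Mahankali et al., 2023). Deeper models can improve conditioning in context and emulate Newton-type iterations (Von Oswald et al., 2023; Fu et al., 2024; Vladymyrov et al., 2024; Lutz et al., 2026). In those mechanisms, reducing the condition number consumes layers. The preconditioning found here uses the temporal structure of the data and leaves the exponent $3^L$ intact.

**Linear attention as a polynomial map.** A depth-$L$ linear attention network has degree at most $3^L$. Gai, Li & Zhang (2026) prove a converse: with enough heads and auxiliary coordinates, $\lceil\log_3(2k+1)\rceil$ layers represent any map whose coefficients have degree $k$ in the Gram matrix. The construction in Theorem 4.1 uses the same degree count, but has one head and no auxiliary coordinates. Our main question, how well such polynomials approximate the KF, is not addressed by representation results.

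**ICL and system identification.** For fully observed systems, Cole et al. (2025) obtain error $O(\log T/T)$ at depth $O(\log T)$, together with a lower bound for a class of one-layer models. Zhou et al. (2025) prove finite-context gaps between linear attention and the best linear forecast of a fixed autoregressive process. Neither work determines the optimal loss of deep models over a family of hidden-state systems.

**Transformers and linear filtering.** Goel & Bartlett (2024) and Akram & Vikalo (2024) emulate the KF of a known system. Kozdoba et al. (2019) justify replacing the KF by a long autoregression. We use that viewpoint, with the system unknown.

## 3 PROBLEM FORMULATION & ASSUMPTIONS

**Notation.** We write $\ell^2$ for square-summable sequences indexed by $j\ge1$, $e_j$ for coordinate vectors, and $\rho(A)$ for the spectral radius. Integrals over $\omega\in[-\pi,\pi]$ use the uniform probability measure. Constants $C$ may depend on the prior, but not on the depth. Throughout,
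$$k_L:=\frac{3^L-1}{2},\qquad q(\kappa):=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Assumption 3.1** (System assumptions). *The level $\sigma_v>0$ is fixed. The system $(A,c,\Sigma_w)$ is drawn from a prior with compact support, on which $\rho(A)<1$. The matrix $A$ is almost surely invertible. Given the system, $(y_t)_{t\in\mathbb Z}$ is stationary.*

**The big picture: filtering as a Toeplitz system.** Given the system, the autocovariances $\gamma_j$ of the output are the Fourier coefficients of its spectral density
$$f=\sigma_v^2+c^\top(I-zA)^{-1}\Sigma_w(I-z^{-1}A^\top)^{-1}c,\qquad z=e^{i\omega}.\tag{2}$$
Define
$$\Gamma(f):=[\gamma_{i-j}]_{i,j\ge1},\qquad b(f):=(\gamma_j)_{j\ge1},\qquad a(f):=\Gamma(f)^{-1}b(f).$$
For $p\in\ell^2$, write $p\cdot y:=\sum_{j\ge1}p_jy_{T-j}$. The steady-state KF predicts $a(f)\cdot y$, and we denote its mean squared error by $\sigma^2(f)$.

Thus the KF solves the linear system $\Gamma a=b$. The excess loss of a filter $p$ is its squared energy error $\langle p-a,\Gamma(p-a)\rangle$. The classical PCG bound reduces this error by the factor $4q(\kappa)^{2k}$ in $k$ steps, where $\kappa$ is the preconditioned condition number (Saad, 2003).

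**Token construction.** We use the tokens of Vladarean et al., with coordinates indexed by the lags $0,\dots,s$:
$$h_t=(y_t,y_{t-1},\dots,y_{t-s})^\top\quad(s<t<T),\qquad h_T=(0,y_{T-1},\dots,y_{T-s})^\top.$$

**Transformer architecture.** We stack their single-head layer, using the mask of Ahn et al. (2023). Layer $\ell$ updates all tokens by
$$h_t\leftarrow h_t+V_\ell\Big(\frac1{T-s-1}\sum_{i=s+1}^{T-1}h_ih_i^\top\Big)Q_\ell h_t,\qquad V_\ell,Q_\ell\in\mathbb R^{(s+1)\times(s+1)}.\tag{3}$$
The prediction $\hat y$ is coordinate $0$ of $h_T$ after $L$ layers. We call the weights *checkerboard* if their $(i,j)$ entries vanish whenever $i+j$ is odd.

**Data distribution and loss function.** Let $\mathcal L:=\mathbb E(\hat y-y_T)^2$ and $\mathcal L_{\rm KF}:=\mathbb E\,\sigma^2(f)$, with expectations that include the prior. The *optimal gap at depth $L$* is
$$\Delta_L:=\inf_{s,\;T,\;\text{weights}}\ \mathcal L-\mathcal L_{\rm KF}.$$

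Our rate theorem uses one more assumption. Put $g_\lambda(\omega):=|1-\lambda e^{i\omega}|^{-2}$ and
$$f_{\lambda,r}:=\sigma_v^2+\sum_{i=1}^dr_i\,g_{\lambda_i}.\tag{4}$$
For example, let $A$ be symmetric with orthonormal eigenvectors $u_i$ and eigenvalues $\lambda_i$, and let $\Sigma_w=\sigma_w^2I$. Then $f=f_{\lambda,r}$, with gains $r_i=\sigma_w^2\langle c,u_i\rangle^2$.

We call a law *regular* on a compact convex set if it is supported there and has a density, relative to the affine hull, that is bounded away from zero on compact subsets of the relative interior.

**Assumption 3.2** (LDS family). *One of the following holds.*

*(i) Unknown signal level. The vector $c$ is independent of $(A,\Sigma_w)$ and is regular on a convex body $\mathcal C\subset\mathbb R^d$ containing $0$.*

*(ii) Unknown real modes. The matrix $A$ has real eigenvalues $\lambda$, and $f=f_{\lambda,r}$. The pair $(\lambda,r)$ is regular on $\Lambda^d\times K$. Here $\Lambda\subset(-1,1)$ is a compact interval of positive length, and $K\subset\mathbb R^d$ is compact, convex and invariant under permutations of coordinates.*

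Case (i) allows complex eigenvalues and non-normal $A$. Case (ii) allows prior information about the gains, including exact knowledge.

## 4 OPTIMAL PREDICTORS AND THEIR RATE

We first identify the optimum, then describe its structure, and finally compute its rate.

Let $\mathcal H$ be the Hilbert space of $\ell^2$-valued functions $p$ of the system, with
$$\|p\|_{\mathcal H}^2:=\mathbb E\langle p,\Gamma p\rangle=\mathbb E(p\cdot y)^2.$$
Let $\mathcal P_k\subset\mathcal H$ consist of the filters with finitely many nonzero coordinates, each a polynomial in finitely many $\gamma_j$, of degree at most $k$ and without constant term. Let $p_L^\star$ be the orthogonal projection of $a$ onto $\overline{\mathcal P_{k_L}}$.

**Theorem 4.1.** *Let Assumption 3.1 hold and let $L\ge1$. Every depth-$L$ network satisfies*
$$\mathcal L-\mathcal L_{\rm KF}=\|a-p_L^\star\|_{\mathcal H}^2+\mathbb E(\hat y-p_L^\star\cdot y)^2.\tag{5}$$
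*For each $\varepsilon>0$, some window and weights make the last term at most $\varepsilon$ for all large $T$. Hence $\Delta_L=\|a-p_L^\star\|_{\mathcal H}^2$. If the prior is invariant under $A\mapsto-A$, these weights can be chosen checkerboard.*

By (5), all nearly optimal networks compute nearly the same prediction. For real modes, the space containing that prediction is explicit.

**Lemma 4.1.** *Under Assumptions 3.1 and 3.2(ii), and for $k\ge1$, the space $\overline{\mathcal P_k}$ is the closed span of the constant filters and the filters*
$$\sum_{i_1,\dots,i_m\text{ distinct}}r_{i_1}^{\alpha_1}\cdots r_{i_m}^{\alpha_m}\,G(\lambda_{i_1},\dots,\lambda_{i_m}).\tag{6}$$
*Here the integers $\alpha_l\ge1$ have sum at most $k$, and $G$ is any bounded Borel map into $\ell^2$.*

Since $G$ is unrestricted, the lemma suggests that only the uncertainty remaining once the eigenvalues are known should matter. We measure it by
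$$\kappa_\star:=\sup\frac{f(\omega)}{f'(\omega)}.\tag{7}$$
The supremum runs over all $\omega$ and all pairs of systems in the support of the prior whose transition matrices have the same eigenvalues, counted with multiplicity.

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2,*
$$\lim_{L\to\infty}\Delta_L^{1/3^L}=\frac{\sqrt{\kappa_\star}-1}{\sqrt{\kappa_\star}+1}.\tag{8}$$
*The limit is unchanged if the infimum defining $\Delta_L$ runs over all $T$ and all polynomials in $y_1,\dots,y_{T-1}$ of degree at most $3^L$.*

In particular, when $\kappa_\star>1$, the least depth with $\Delta_L\le\varepsilon$ is
$$\Big\lceil\log_3\frac{\log(1/\varepsilon)}{\log(1/q(\kappa_\star))}+o(1)\Big\rceil\qquad(\varepsilon\to0).$$

Each direction of the proof faces an obstacle. The lower bound must cover polynomials that have no Krylov structure. We restrict them to a segment of spectral densities and use the Kolmogorov–Szegő formula to find a singularity that cannot cancel.

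For the upper bound, a filter of the form (6) can use $\lambda_i$ only in terms divisible by $r_i$. An iteration with an eigenvalue-dependent preconditioner need not have this property. We therefore split the KF into $2^d$ terms that do have it, and precondition each term separately.

At the endpoint $\kappa_\star=1$, convergence is finite, and complex eigenvalues are allowed.

**Theorem 4.3.** *Let Assumption 3.1 hold.*

*(a) Suppose that $\kappa_\star=1$. Suppose also that, almost surely, the eigenvalues are distinct and $\gamma_j=\sum_{l=1}^d\beta_l\lambda_l^j$ for $j\ge1$, with every $\beta_l\ne0$. Then $\Delta_L=0$ whenever $3^L\ge2d+1$.*

*(b) Let $A$ be diagonal with independent entries uniform on $[-\rho,\rho]$, where $0<\rho<1$. Let $c=\mathbf 1_d$ and $\Sigma_w=\sigma_w^2I$, with $\sigma_w>0$. Then $\Delta_L=0$ if and only if $3^L\ge2d+1$.*

All proofs are in Appendix A.

### 4.1 DISCUSSION

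The number $\kappa_\star$ is an optimally preconditioned condition number. It is the least $\kappa$ such that each list of eigenvalues admits a positive definite operator $P$ with
$$P^{-1}\preceq\Gamma(f)\preceq\kappa P^{-1}$$
for all systems in the support that have those eigenvalues. Indeed, $P^{-1}=\Gamma(\min f)$ attains $\kappa_\star$, where the minimum is taken pointwise over these systems. Conversely, the two inequalities give $\Gamma(f)\preceq\kappa\Gamma(f')$, and hence $f\le\kappa f'$.

If one $P$ must serve the whole prior, the same argument gives the value $\kappa_{\rm fix}$, defined by (7) with the condition on eigenvalues removed. Section 5 shows that $\kappa_{\rm fix}/\kappa_\star$ can be arbitrarily large.

Theorem 4.2 equates rates. It does not assert that optimal weights execute the PCG recursion, whose adaptive step sizes are not polynomial and can beat the classical bound on individual systems. Our construction uses Chebyshev iteration, which attains that bound with fixed coefficients (Golub & Varga, 1961).

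## 5 EXAMPLES

We evaluate the theorems on the four experimental settings of Vladarean et al. In each, we take the process to be stationary and restrict the eigenvalues to $[-\rho,\rho]$, with $\rho<1$.

**Setting (a).** This is the prior of Theorem 4.3(b), with $d=5$. Three layers match the KF to any accuracy. Two layers leave a positive gap that no window or context length removes.

**Settings (b)–(d).** Here $c$ is uniform on a centered cube, so Assumption 3.2(i) applies. In (d), we also bound the condition number of the eigenvector matrix, so that the support is compact. Since $c=0$ lies in the support,
$$\kappa_\star=\kappa_{\rm fix}=\max f/\sigma_v^2.$$
Unpreconditioned Chebyshev iteration therefore already has the optimal rate. In (b), where $A$ is symmetric and $c\in[-2,2]^d$,
$$\kappa_\star=1+\frac{4d\sigma_w^2}{\sigma_v^2(1-\rho)^2}.$$

**Interpreting the preconditioner.** Now modify (a) by drawing the gains independently and uniformly from $[r_-,r_+]$, where $0<r_-<r_+$. Assumption 3.2(ii) applies. Both suprema are attained at $\omega=0$, and
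$$\kappa_\star=\frac{\sigma_v^2+dr_+(1-\rho)^{-2}}{\sigma_v^2+dr_-(1-\rho)^{-2}}<\frac{r_+}{r_-},\qquad\kappa_{\rm fix}=\frac{\sigma_v^2+dr_+(1-\rho)^{-2}}{\sigma_v^2+dr_-(1+\rho)^{-2}}.$$
As $\rho\to1$, the factor $q(\kappa_{\rm fix})$ tends to $1$, whereas the limit (8) stays below $q(r_+/r_-)$. If the gains are known to within a factor of two, that limit is below $0.172$ for every dimension and every stability margin.

## 6 LIMITATIONS & FUTURE DIRECTIONS

Our results describe the optimal population loss. We give no bounds on the window, context length or weights needed to approach it, and these may be very large. We do not show that training finds the optimum, or that exact minimizers at a fixed $s$ and $T$ are checkerboard. The rate (8) is asymptotic in depth for a fixed prior, and it is proved under Assumption 3.2. Natural next cases are random complex modes with gains known to be nonzero, and priors that reach $\rho(A)=1$.

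## A SECTION 4 PROOFS

### A.1 PRELIMINARIES

Compactness and stability give $|\gamma_j|\le C\varrho^{|j|}$ for some $\varrho<1$, and $\sigma_v^2\le f\le C$, uniformly on the support. Thus $\|p\|_{\mathcal H}^2$ is comparable to $\mathbb E\|p\|^2$. We use three standard facts.

**Toeplitz operators.** The maps $\Gamma$ and $b$ extend linearly to continuous even complex functions $\psi$, with $\|\Gamma(\psi)\|,\|b(\psi)\|\le\|\psi\|_\infty$. For real $\psi$, we have $\Gamma(\psi)\succeq0$ if and only if $\psi\ge0$. In particular, $a$ is holomorphic near every positive $f$.

**The Kolmogorov–Szegő formula** (Brockwell & Davis, 1991, §5.8). For continuous even $f>0$,
$$\sigma^2(f)=\gamma_0-\langle b(f),a(f)\rangle=\exp\int\log f.\tag{9}$$

**Gaussian moments.** If $(Y,Z)$ is centered Gaussian and $F$ is a polynomial, then $\mathbb E[F(Y)Z]=\sum_i\mathbb E[\partial_iF(Y)]\,\mathbb E[Y_iZ]$. By Isserlis' theorem, a centered Gaussian moment of order $2n$ is a homogeneous polynomial of degree $n$ in the covariances, and odd moments vanish.

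Finally, if $A$ is invertible, the rational function (2) takes the value $\sigma_v^2$ at $z=0$. Hence *two distinct spectral densities of such systems are never proportional*.

### A.2 AUXILIARY RESULTS AND TECHNICAL LEMMATA

Let $\mathsf T_k$ and $\mathsf U_k$ be the Chebyshev polynomials of the first and second kinds. Given $\kappa>1$ and $k\ge1$, define $R$ and $W$ by
$$R(x)=\frac{\mathsf T_k\big(\frac{\kappa+1-2x}{\kappa-1}\big)}{\mathsf T_k\big(\frac{\kappa+1}{\kappa-1}\big)}=1-xW(x).$$
Given a continuous even $\underline f>0$, put $B=\Gamma(\underline f)^{-1/2}$. The preconditioned Chebyshev iterate is
$$p^{\underline f}(f):=B\,W\big(B\Gamma(f)B\big)\,B\,b(f).$$
It is a polynomial map of $f$, of degree at most $k$ and without constant term. The first lemma shows that its error bound survives differentiation.

**Lemma A.1.** *Suppose that $\sigma_v^2\le\underline f\le M$ and $\underline f\le f\le\kappa\underline f$. For $0\le j\le d$,*
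$$\big\|D^j(a-p^{\underline f})(f)[\psi_1,\dots,\psi_j]\big\|\le Ck^{2j}q(\kappa)^k\prod_{i=1}^j\|\psi_i\|_\infty.$$
*The derivatives hold $\underline f$ fixed, and $C$ depends only on $\sigma_v,M,\kappa,d$.*

**Proof.** Whenever $\Gamma(\tilde f)$ is invertible, substituting $b=\Gamma a$ gives
$$(a-p^{\underline f})(\tilde f)=B\,R\big(B\Gamma(\tilde f)B\big)\,B^{-1}a(\tilde f).\tag{10}$$
Take $\tilde f=f+\psi$, with $\psi$ complex and
$$\|\psi\|_\infty\le\varepsilon_0/k^2,\qquad\varepsilon_0:=\sigma_v^2\min\{1/2,(\kappa-1)/4\}.$$
Then $\Gamma(\tilde f)$ is invertible and $\|a(\tilde f)\|\le C$. The argument of $\mathsf T_k$ in (10) is $Y+E$, where
$$Y=\frac{(\kappa+1)I-2B\Gamma(f)B}{\kappa-1},\qquad E=-\frac{2B\Gamma(\psi)B}{\kappa-1}.$$
The operator $Y$ is self-adjoint with $\|Y\|\le1$, and $\|E\|\le1/(2k^2)$.

The three-term recurrence yields
$$\mathsf T_n(Y+E)-\mathsf T_n(Y)=\mathsf U_{n-1}(Y)E+2\sum_{i=1}^{n-1}\mathsf U_{n-1-i}(Y)\,E\,\mathsf T_i(Y+E).$$
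Since $\|\mathsf U_i(Y)\|\le i+1$, the right side has norm at most $n^2\|E\|\max_{0\le i<n}\|\mathsf T_i(Y+E)\|$. By induction, $\|\mathsf T_n(Y+E)\|\le2$ for $n\le k$.

The denominator of $R$ is at least $q(\kappa)^{-k}/2$. So (10) has norm at most $Cq(\kappa)^k$ throughout this complex ball. Cauchy's estimate for $\psi=\sum_i\zeta_i\psi_i$, on the polydisc $|\zeta_i|\le\varepsilon_0/(dk^2\|\psi_i\|_\infty)$, completes the proof. $\square$

The second lemma shows that no polynomial has a better rate, even along a single segment.

**Lemma A.2.** *Let $f_t=f_0+tg$, $t\in[-1,1]$, be positive, even, real-analytic functions of $\omega$. Suppose that $f_1$ and $f_{-1}$ are not proportional. Put*
$$\kappa:=\max_\omega\max\Big\{\frac{f_1}{f_{-1}},\frac{f_{-1}}{f_1}\Big\},\qquad\epsilon_k^2:=\inf_p\int_{-1}^1\|p(t)-a(f_t)\|^2\,dt,$$
*where $p$ runs over the $\ell^2$-valued polynomials of degree at most $k$. Then $\liminf_k\epsilon_k^{1/k}\ge q(\kappa)$.*

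**Proof.** Write $q=q(\kappa)$ and $\eta=g/f_0$. The function $\eta$ is nonconstant, and
$$\eta_\star:=\max|\eta|=\frac{\kappa-1}{\kappa+1}=\frac{2q}{1+q^2}.$$
We study $\Phi(t):=\sigma^2(f_t)$ for $|t|<1/\eta_\star$.

*Step 1: an integral representation.* Set
$$B=\Gamma(f_0)^{-1/2},\qquad X=B\Gamma(g)B,\qquad u_0=B\big(b(g)-\Gamma(g)a(f_0)\big).$$
The operator $X$ is self-adjoint with $\|X\|\le\eta_\star$. Under $f_t$, the filter $a(f_0)+Bu$ has prediction error
$$\Phi_0(t)-2t\langle u_0,u\rangle+\langle u,(I+tX)u\rangle,$$
where $\Phi_0$ is affine. Minimizing over $u$ gives
$$\Phi(t)=\Phi_0(t)-t^2\int\frac{d\nu(x)}{1+tx}.\tag{11}$$
Here $\nu\ge0$ is the spectral measure of $X$ at $u_0$. It is supported in $[-\eta_\star,\eta_\star]$.

*Step 2: the support of $\nu$ contains $\eta_\star$ or $-\eta_\star$.* Suppose not. Then (11) extends $\Phi$ holomorphically to a disc of radius greater than $1/\eta_\star$. By (9) and the identity theorem,
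$$\Phi(t)=\Phi(0)\exp\int\log(1+t\eta)\qquad(t\in\mathbb C,\ |t|<1/\eta_\star).$$
On this disc, therefore,
$$|\Phi(t)|\ge\Phi(0)\exp\int\log(1-|\eta|/\eta_\star)>0.$$
The last integral is finite because $1-|\eta|/\eta_\star\ge\frac12(1-\eta^2/\eta_\star^2)$, and the right side is real-analytic and not identically zero.

It follows that $\Phi$ has no zeros on a slightly larger disc, so $\log\Phi$ is holomorphic there. But its Taylor coefficient of order $2j$ is $-\frac1{2j}\int\eta^{2j}$, which forces its radius of convergence to be at most $1/\eta_\star$. This is a contradiction.

*Step 3: Legendre coefficients.* Let $\mathsf L_n$ be the Legendre polynomial of even degree $n\ge4$. Apply Rodrigues' formula to (11) and integrate by parts $n$ times:
$$-\int_{-1}^1\mathsf L_n\Phi\,dt=\iint\frac{x^{n-2}(1-t^2)^n}{2^n(1+tx)^{n+1}}\,dt\,d\nu(x)\ \ge\ \frac12\iint\Big[\frac{|x|(1-t^2)}{2(1+tx)}\Big]^ndt\,d\nu(x).$$
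The bracket is continuous and nonnegative. It equals $q$ when $|x|=\eta_\star$ and $t=-q\operatorname{sign}x$. By Step 2, such a point lies in the support of $dt\otimes\nu$. Hence
$$\liminf_{n\text{ even}}\Big|\int_{-1}^1\mathsf L_n\Phi\,dt\Big|^{1/n}\ge q.$$

*Step 4: return to the filter.* If $\deg p\le k$, then $\gamma_0(f_t)-\langle b(f_t),p(t)\rangle$ has degree at most $k+1$. It is orthogonal to $\mathsf L_n$ for the even $n\in\{k+2,k+3\}$. By (9),
$$\int_{-1}^1\mathsf L_n\Phi\,dt=\int_{-1}^1\mathsf L_n(t)\,\langle b(f_t),p(t)-a(f_t)\rangle\,dt.$$
Since $|\mathsf L_n|\le1$, Cauchy–Schwarz gives $|\int\mathsf L_n\Phi\,dt|\le C\epsilon_k$. Step 3 now proves the claim. $\square$

### A.3 PROOF OF THEOREM 4.1

**The loss identity.** Given the system, the innovation $y_T-a\cdot y$ is centered and independent of the past. Hence $\mathcal L-\mathcal L_{\rm KF}=\mathbb E(\hat y-a\cdot y)^2$.

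Let $\hat y$ be any polynomial of degree at most $3^L$, and define
$$p_j:=\mathbb E\big[\partial\hat y/\partial y_{T-j}\,\big|\,\text{system}\big].$$
By Isserlis' theorem, $p_j$ has degree at most $k_L$ in the autocovariances. Gaussian integration by parts gives
$$\mathbb E[\hat y\,(u\cdot y)]=\langle p,u\rangle_{\mathcal H}\qquad(u\in\mathcal H).\tag{12}$$
Thus $\hat y-p\cdot y$ is orthogonal to $(p-a)\cdot y$, and
$$\mathcal L-\mathcal L_{\rm KF}\ge\|p-a\|_{\mathcal H}^2.\tag{13}$$

The output of network (3) has degree at most $3^L$. It has no linear term, because coordinate $0$ of the query starts at zero. So $p\in\mathcal P_{k_L}$. Taking $u=a-p_L^\star$ in (12) shows that $\hat y-p_L^\star\cdot y$ is orthogonal to $u\cdot y$. This proves (5).

**The long-context limit.** Let $G$ be the average of $h_th_t^\top$ over the input context tokens. After $\ell$ layers, every token has been multiplied by the matrix $M_\ell(G)$, where
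$$M_0=I,\qquad M_{\ell+1}=M_\ell+V_{\ell+1}M_\ell GM_\ell^\top Q_{\ell+1}M_\ell.\tag{14}$$
Fix $s$ and the weights. Given the system, $G$ has mean $\Gamma_s:=[\gamma_{i-j}]_{i,j=0}^s$. Its entries have variance $O(1/T)$, by Isserlis' theorem and the decay of $\gamma_j$. Each of their moments is bounded uniformly in $T$ and in the system. So $G-\Gamma_s$ tends to zero in every finite moment.

Since $M_L$ is a polynomial, replacing $G$ by $\Gamma_s$ changes $\hat y$ by $o(1)$ in mean square. We make this replacement from now on, noting that $\|\Gamma_s\|\le C$ for all $s$.

**Building monomials with one head.** A *feature* is a pair $(\mu,j)$, where $\mu$ is a monomial in the autocovariances and $j\ge1$. Its *parity* is that of $j$ plus the sum of the lags in $\mu$, counted with multiplicity.

*Claim.* Given $\varepsilon>0$ and finitely many features of degree at most $k_\ell$, there are a window, $\ell$ checkerboard layers that never write to coordinate $0$, and vectors $\varphi_{\mu,j}$ such that
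$$\|\varphi_{\mu,j}^\top M_\ell-\mu(\gamma)e_j^\top\|\le\varepsilon$$
uniformly on the support. Moreover, $\varphi_{\mu,j}$ is supported on coordinates with the parity of $(\mu,j)$.

For $\ell=0$, take $\varphi_{1,j}=e_j$. For the inductive step, list the requested nonconstant features as $(\mu_i,j_i)$. Since $k_{\ell+1}=3k_\ell+1$, we can factor
$$\mu_i=\gamma_{m_i}\,\mu_i'\,\mu_i''\,\mu_i''',$$
with $m_i\ge0$ and each primed factor of degree at most $k_\ell$.

Choose lags $t_i\ge1$, pairwise at least $D$ apart, so that $(\mu_i',t_i)$ has the parity of $(\mu_i,j_i)$. Then $(\mu_i'',t_i+m_i)$ has the parity of $(\mu_i''',j_i)$. Apply the inductive hypothesis, with accuracy $\varepsilon'$, to these three families of features and to the requested constant features.

Now enlarge the window, padding the weights and the vectors $\varphi$ with zeros. By (14), $M_\ell$ becomes $\operatorname{diag}(M_\ell,I)$. Pick distinct new coordinates $n_i$ with the parity of $(\mu_i,j_i)$, and set
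$$V_{\ell+1}=N\sum_ie_{n_i}\varphi_{\mu_i',t_i}^\top,\qquad Q_{\ell+1}=\sum_i\varphi_{\mu_i'',t_i+m_i}\varphi_{\mu_i''',j_i}^\top.$$
Both matrices are checkerboard. By (14),
$$\frac{e_{n_i}^\top}{N}M_{\ell+1}=\frac{e_{n_i}^\top}{N}+\sum_l\mu_i'\,\mu_l''\,\mu_l'''\,\gamma_{t_l+m_l-t_i}\,e_{j_l}^\top+O(\varepsilon'),$$
where the implied constant is independent of $s$, $D$ and $N$.

The term $l=i$ is $\mu_ie_{j_i}^\top$. The terms $l\ne i$ tend to zero uniformly as $D\to\infty$. Choose $D$ large, then $\varepsilon'$ small, then $N$ large, and take $\varphi_{\mu_i,j_i}=e_{n_i}/N$. Constant features keep their old vectors, which the new layer does not affect. This proves the claim.

**Reading out.** Any $p\in\mathcal P_{k_L}$ is a finite sum $\sum_i\theta_i\mu_ie_{j_i}$ with nonconstant $\mu_i$. In the last layer of the construction, replace $Ne_{n_i}$ by $\theta_ie_0$. Row $0$ of $M_L$ then approximates $e_0^\top+p^\top$ uniformly. The query has a zero in coordinate $0$, so $\hat y$ approximates $p\cdot y$. Choosing $p$ close to $p_L^\star$ proves attainability.

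Finally, suppose that the prior is invariant under $A\mapsto-A$. This change multiplies $\gamma_j$ and $a_j$ by $(-1)^j$. The map
$$(Up)_j(A,c,\Sigma_w):=(-1)^jp_j(-A,c,\Sigma_w)$$
is an isometric involution of $\mathcal H$. It fixes $a$ and preserves $\mathcal P_{k_L}$, so it fixes $p_L^\star$. We may therefore replace $p$ by $(p+Up)/2$, which contains only even features. The last layer is then checkerboard as well. $\square$

### A.4 PROOF OF LEMMA 4.1

For $j\ge0$, (4) gives
$$\gamma_j=\sigma_v^2\mathbf 1_{j=0}+\sum_i\frac{r_i\lambda_i^j}{1-\lambda_i^2}.$$
Expanding products of at most $k$ such sums shows that $\mathcal P_k$ lies in the stated span.

For the converse, let $\xi:=\sigma_v^2\delta_0+\sum_ir_i\delta_{\lambda_i}$. Then
$$\gamma_j-\gamma_{j+2}=\int x^j\,d\xi(x).$$
So $e_j\int F\,d\xi^{\otimes n}\in\mathcal P_k$ whenever $j\ge1$ and $F$ is a polynomial in $n$ variables, with $1\le n\le k$.

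The total variation of $\xi$ is uniformly bounded, so
$$\mathbb E\Big|\int F\,d\xi^{\otimes n}\Big|^2\le C^n\int F^2\,d\,\mathbb E\big[|\xi|^{\otimes n}\big].$$
Polynomials are dense in the $L^2$ space of the finite, compactly supported measure on the right. Hence $e_j\int F\,d\xi^{\otimes n}\in\overline{\mathcal P_k}$ for every bounded Borel $F$.

Almost surely, the points $0,\lambda_1,\dots,\lambda_d$ are distinct. Taking $n=1$ and $F=\mathbf 1_{\{0\}}/\sigma_v^2$ gives the constant filter $e_j$.

To obtain coordinate $j$ of (6), take $n=\sum_l\alpha_l$ and split the variables into blocks of sizes $\alpha_1,\dots,\alpha_m$. Let $F=G_j(x_1,\dots,x_m)$ when all variables in block $l$ equal $x_l$ and the $x_l$ are distinct points of $\Lambda\setminus\{0\}$. Let $F=0$ otherwise. Dominated convergence passes from finitely many coordinates to all of them. $\square$

### A.5 PROOF OF THEOREM 4.2

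Write $k=k_L$, so that $2k=3^L-1$.

**Lower bound.** We may assume $\kappa_\star>1$. Fix $1<\kappa'<\kappa_\star$. We construct a family of segments of spectral densities, each with endpoint ratio greater than $\kappa'$ at some frequency.

In case (i), the support contains $c=0$ together with every supported $(A,\Sigma_w)$. So $\kappa_\star=\max f/\sigma_v^2$. Choose a supported system $(A^\circ,c^\circ,\Sigma_w^\circ)$, with $c^\circ$ interior to $\mathcal C$, whose spectral density exceeds $\kappa'\sigma_v^2$ somewhere. Consider
$$\{(A,\sqrt\tau\,c,\Sigma_w):\tau\in[\tau_0,1]\},$$
with $(A,\Sigma_w)$ near $(A^\circ,\Sigma_w^\circ)$ and $c$ in a small cap around $c^\circ$ on the sphere of radius $\|c^\circ\|$. The spectral density is affine in $\tau$. For small $\tau_0>0$, the endpoint ratios exceed $\kappa'$. The vectors $\sqrt\tau\,c$ stay in a compact subset of the interior of $\mathcal C$, where the density and the polar Jacobian are bounded below.

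In case (ii), permutation invariance of $K$ gives
$$\kappa_\star=\max_{\lambda\in\Lambda^d,\ r,r'\in K,\ \omega}\frac{f_{\lambda,r}(\omega)}{f_{\lambda,r'}(\omega)}.$$
By continuity, some interior $\lambda$ and relatively interior $r,r'$ give a ratio greater than $\kappa'$. Perturb $\lambda$ slightly, and translate $[r,r']$ slightly in the directions of the affine hull of $K$ orthogonal to it. This gives a tube of segments on which the density is bounded below.

In both cases, the law of $f$ dominates a mixture of uniform laws on these segments, with a nonzero finite mixing measure $\pi$. By A.1, $\pi$-almost every segment has nonproportional endpoints.

Take any polynomial predictor of degree at most $3^L$. Along each segment, the filter $p$ in (13) is a polynomial of degree at most $k$. Therefore
$$\mathcal L-\mathcal L_{\rm KF}\ge\frac{\sigma_v^2}{2}\int\epsilon_k^2\,d\pi.$$
The right side depends neither on $T$ nor on the predictor. For $0<q'<q(\kappa')$, Lemma A.2 gives $\epsilon_k^2/(q')^{2k}\to\infty$ almost everywhere. By Fatou's lemma, the right side exceeds $(q')^{2k}$ for all large $k$. Letting $q'\uparrow q(\kappa')$ and $\kappa'\uparrow\kappa_\star$ proves the lower bound.

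**Upper bound.** Fix $\kappa>1$ with $\kappa\ge\kappa_\star$. By Theorem 4.1, it suffices to prove
$$\operatorname{dist}_{\mathcal H}(a,\mathcal P_k)\le Ck^{2d}q(\kappa)^k.\tag{15}$$
We then take $\kappa=\kappa_\star$, or let $\kappa\downarrow1$ if $\kappa_\star=1$.

*Case (i).* Apply Lemma A.1 with $\underline f=\sigma_v^2$ and $j=0$. The Fourier partial sums $f^{(n)}$ converge to $f$, uniformly in $\omega$ and over the support. Since $B$ is scalar and $\Gamma(f^{(n)})$ is banded, $p^{\underline f}(f^{(n)})$ belongs to $\mathcal P_k$. Thus $p^{\underline f}(f)\in\overline{\mathcal P_k}$, and (15) follows.

*Case (ii).* Fix $\lambda^\circ\in\Lambda$ and put $\psi_i:=g_{\lambda_i}-g_{\lambda^\circ}$. For $S\subseteq\{1,\dots,d\}$ and $t\in[0,1]^S$, define
$$f_{S,t}(r):=\sigma_v^2+\sum_{i=1}^dr_i\,g_{\lambda^\circ}+\sum_{i\in S}t_ir_i\psi_i.$$
This function depends on $\lambda$ only through $\lambda_S:=(\lambda_i)_{i\in S}$. Applying the fundamental theorem of calculus in each $t_i$ gives the anchored decomposition (cf. Kuo et al., 2010)
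$$a(f_{\lambda,r})=\sum_S\Big(\prod_{i\in S}r_i\Big)\int_{[0,1]^S}D^{|S|}a\big(f_{S,t}(r)\big)\big[\psi_i:i\in S\big]\,dt.\tag{16}$$
The term $S=\emptyset$ is $a(f_\emptyset(r))$.

Each $f_{S,t}(r)$ is a convex combination of the functions $f_{\lambda',r}$ with $\lambda_i'\in\{\lambda_i,\lambda^\circ\}$, and the weights do not depend on $r$. Consequently,
$$\sigma_v^2\le f_{S,t}(r)\le\kappa f_{S,t}(r')\qquad(r,r'\in K).$$
Let $\underline f_{S,t}:=\min_{r\in K}f_{S,t}(r)$, taken pointwise in $\omega$. It is independent of $r$, is jointly continuous in $(\omega,\lambda_S,t)$, and satisfies
$$\underline f_{S,t}\le f_{S,t}(r)\le\kappa\underline f_{S,t}\qquad(r\in K).$$

Define $\tilde p(\lambda,r)$ by replacing $a$ with $p^{\underline f_{S,t}}$ in each integrand of (16). Lemma A.1 gives
$$\sup_{\Lambda^d\times K}\|\tilde p(\lambda,r)-a(f_{\lambda,r})\|\le Ck^{2d}q(\kappa)^k.\tag{17}$$

It remains to check the form of $\tilde p$. The map $D^{|S|}p^{\underline f_{S,t}}$ has degree at most $k-|S|$, and vanishes if $|S|>k$. Also, $f_{S,t}(r)$ is affine in $r$. So the term indexed by $S$ is a polynomial in $r$ of degree at most $k$. It is divisible by $\prod_{i\in S}r_i$, and its coefficients are continuous functions of $\lambda_S$. Thus the coefficient of each monomial depends only on eigenvalues whose gains occur in that monomial.

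Average $\tilde p$ over all permutations of the pairs $(\lambda_i,r_i)$. The bound (17) is preserved, because $a(f_{\lambda,r})$ and $\Lambda^d\times K$ are invariant. The average is a finite sum of constant filters and filters of the form (6). By Lemma 4.1, it lies in $\overline{\mathcal P_k}$, which proves (15). $\square$

### A.6 PROOF OF THEOREM 4.3

**(a)** We use the Hankel factorization underlying Prony's method. For integers $m_1,\dots,m_d\ge0$,
$$\det[\gamma_{m_i+j}]_{i,j=1}^d=\det[\lambda_l^{m_i}]_{i,l}\cdot\prod_l\beta_l\lambda_l\cdot\det[\lambda_l^{j-1}]_{l,j}.$$
Let $H$ be this determinant for $m_i=i-1$. By hypothesis, $H\ne0$ almost surely.

Every symmetric polynomial in $\lambda$, multiplied by the Vandermonde determinant, is a linear combination of the alternants $\det[\lambda_l^{m_i}]$. Let $\chi\in\mathbb R^d$ list the coefficients of the characteristic polynomial of $A$. It follows that $HF(\chi)e_j\in\mathcal P_d$ for every real polynomial $F$.

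Since $\kappa_\star=1$, the spectral density is a function of $\chi$ on the support, and this function is continuous by compactness. So $H$ and each $a_j$ are bounded functions of $\chi$.

The products $HF(\chi)$ are dense in $L^2$ of the law of $\chi$. Indeed, if $u$ is orthogonal to all of them, then $uH$ is the density of a compactly supported signed measure with vanishing moments. Hence $uH=0$, and so $u=0$ almost surely.

Thus $a_je_j\in\overline{\mathcal P_d}$ for every $j$, and therefore $a\in\overline{\mathcal P_d}$. Theorem 4.1 gives $\Delta_L=0$ when $k_L\ge d$.

**(b)** Sufficiency follows from (a), with $\beta_l=\sigma_w^2/(1-\lambda_l^2)$.

For necessity, suppose that $k_L<d$. Let $\mathbb E_i$ denote averaging over $\lambda_i$. Each $\gamma_j$ is a sum of functions of one eigenvalue. So each element of $\mathcal P_{k_L}$ is a sum of functions that each omit at least one eigenvalue. The bounded operator $\prod_i(I-\mathbb E_i)$ therefore annihilates $\overline{\mathcal P_{k_L}}$.

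If $\Delta_L=0$, this operator annihilates the smooth function $a$, which forces $\partial_{\lambda_1}\cdots\partial_{\lambda_d}a=0$.

We compute this derivative at $\lambda=0$. There $f$ equals the constant $f_0=\sigma_v^2+d\sigma_w^2$, and $\partial_{\lambda_i}f=2\sigma_w^2\cos\omega$. Mixed derivatives of $f$ in distinct eigenvalues vanish. Let $J=\Gamma(2\cos\omega)$, which has ones next to the diagonal and zeros elsewhere. Then
$$a(f_0+2\tau\cos\omega)=\tau(f_0I+\tau J)^{-1}e_1.$$
Differentiating $d$ times at $\tau=0$ gives
$$\partial_{\lambda_1}\cdots\partial_{\lambda_d}a\big|_{\lambda=0}=(-1)^{d-1}d!\,\Big(\frac{\sigma_w^2}{f_0}\Big)^dJ^{d-1}e_1.$$
Coordinate $d$ of $J^{d-1}e_1$ equals $1$, so the derivative is nonzero. Hence $\Delta_L>0$. $\square$
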